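# Almost All Local Minima of Sobolev Pre Density Models Invert the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOSREP estimator of Kozdoba, Perets and Mannor fits a density $p$ on $\mathbb R^d$ by a square $f^2$, with a Sobolev penalty of order $m>d/2$ and weight $a$. On $N$ samples its objective has $2^N$ local minima, one for each pattern of signs of $f$ at the data. We determine what these minima estimate. For every density, a typical local minimum, suitably rescaled, converges in law to the negative power $p^{1-2m/d}$ times a universal noise. As a result, all but an exponentially small fraction of the local minima rank low density anomalies worse than chance. We also locate the transition. Every local minimum with $o(a^{-d/2m})$ negative signs is consistent, while a much larger number of randomly placed negative signs inverts the density. In one dimension, with $m=1$ and sparse negative signs, the limit is explicit and its local averages equal $\sqrt3/(\pi p)$.

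## 1 Introduction

Writing a density as a square is an old way to keep a non-parametric estimate non-negative. Its price is that the likelihood does not see the sign of the root, so the fitting problem is not convex. The usual response is to fix the sign and regard all other solutions as failures of the optimiser. This paper is about those other solutions.

Let $x_1,\dots,x_N$ be i.i.d. with density $p$. Kozdoba, Perets and Mannor (2023) study the Sobolev space regularised pre density (SOSREP) objective

$$L(f)=-\frac1N\sum_{i=1}^N\log f^2(x_i)+\int f^2+a\int|D^mf|^2,\qquad m>d/2. \tag{1}$$

They prove consistency of the minimiser among functions that are positive at the data, and report that gradient descent does poorly when it leaves this cone. Their explanation is that a root which changes sign has zeros, near which the likelihood is small. One might therefore expect such a solution to be a noisy copy of $p$.

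Each sign pattern $s\in\{\pm1\}^N$ carries exactly one local minimum $f_s$. We ask: *what does a typical $f_s$ estimate?* Let $s$ be uniform, $a\to0$ and $Na^{d/2m}\to\infty$. We prove that at almost every $x$ with $p(x)>0$,

$$a\,(N/2)^{2m/d}\,f_s^2(x)\ \Longrightarrow\ p(x)^{\,1-2m/d}\;W, \tag{2}$$

where $W>0$ has a law depending only on $d$ and $m$. No smoothness or tail condition on $p$ is needed. The inequality $m>d/2$, which makes the Sobolev space a reproducing kernel space, also makes the exponent negative. A typical local minimum is thus *larger where the data are sparser*.

The noise $W$ is independent at distinct points, so local averages of a single typical minimum consistently estimate a multiple of $p^{1-2m/d}$. For anomaly detection, the main application of SOSREP, the fraction of local minima that reach chance level is exponentially small.

Next, we ask how many wrong signs the estimator tolerates. The threshold is $a^{-d/2m}$. Below it every local minimum is consistent, wherever the negative signs are placed. At the threshold, random negative signs destroy consistency, and above it they invert the density. For the choice $a=1/N$ of Kozdoba et al., the threshold is $N^{d/2m}$, a vanishing fraction of the sample.

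Section 2 discusses earlier work, and Section 3 describes the local minima. Section 4 states the limit theorems, Section 5 the threshold, and Section 6 the consequence for anomaly detection. Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Literature and Related Work

Penalising the root of a density goes back to Good and Gaskins (1971). De Montricher, Tapia and Thompson (1975) showed that dropping the constraint $f\ge0$ can change the estimate. One dimensional consistency and rates are due to Klonias (1982) and Eggermont and LaRiccia (1999). Kozdoba et al. (2023) treat every dimension, for compactly supported $p$ with $\sqrt p\in H^m$. These asymptotic results concern the positive solution.

That there is one critical point per sign pattern is a known fact about products of linear forms (Varchenko, 1995). Friedman, Sturmfels and Wiesmann (2025) prove it for discrete squared linear models. Liao, Oguri and Carpenter (2026) reduce each sign branch of a squared Hermite model to a convex program. These works count or compute the local optima. To our knowledge, the statistical limit of the sign-changing optima has not been studied.

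Rakhlin and Zhai (2019) showed that Laplace kernel interpolation of noisy labels is inconsistent in fixed dimension. There too the fit oscillates at the scale of the sample spacing, but the labels prescribe its amplitude. Here only the signs are prescribed, and the amplitude is the object of study.

Our proofs borrow three ideas. Local coupling with a Poisson process is the objective method (Aldous and Steele, 2004; Penrose and Yukich, 2003). Iterating an energy inequality down to a random minimal scale comes from stochastic homogenisation (Armstrong, Kuusi and Mourrat, 2019). Combining cutoffs with inequalities for functions with scattered zeros is standard for splines (Narcowich, Ward and Wendland, 2005; Hangelbroek, Narcowich and Ward, 2012). The additional step is a comparison lemma for the singular nonlinear problem, which is proved without a maximum principle.

## 3 The Local Minima of SOSREP

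### 3.1 The Basic Framework

Fix an integer $m>d/2$ and put $\gamma=2m/d-1>0$. Functions are real valued, and elements of $H^m_{\rm loc}$ are taken continuous. Write

$$D^ju\cdot D^jw=\sum_{|\kappa|=j}\frac{j!}{\kappa!}D^\kappa u\,D^\kappa w,\qquad |D^ju|^2=D^ju\cdot D^ju.$$

We allow slightly more general penalties than (1). Fix $b_0=b_m=1$ and $b_1,\dots,b_{m-1}\ge0$. For the bandwidth $h=a^{1/2m}\in(0,1]$, set

$$e_h(f)=\sum_{j=0}^m b_jh^{2j}|D^jf|^2,\qquad \|f\|_h^2=\int e_h(f),\qquad L(f)=-P_N\log f^2+\|f\|_h^2,$$

where $P_Nu=N^{-1}\sum_iu(x_i)$. Vanishing intermediate coefficients give (1). The choice $b_j=\binom mj$ gives a Matérn kernel, which is positive, so the effect we find is not caused by negative kernel values. By Sobolev embedding and scaling,

$$\sup u^2\le Ch^{-d}\|u\|_h^2. \tag{3}$$

### 3.2 Signs, Convexity, and Natural Gradients

The samples are almost surely distinct. Let $\mathcal C_s=\{f\in H^m: s_if(x_i)>0\text{ for all }i\}$.

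**Proposition 1.** *The objective $L$ has exactly one critical point $f_s$ in each $\mathcal C_s$. It minimises $L$ on $\mathcal C_s$ and satisfies*

$$\langle f_s,u\rangle_h=P_N(u/f_s)\quad\text{for all }u\in H^m. \tag{4}$$

*In particular $\|f_s\|_h=1$. The natural gradient flow, that is, the gradient flow for $\langle\cdot,\cdot\rangle_h$, converges to $f_s$ from every point of $\mathcal C_s$.*

Every local minimum records the sample in its energy density.

**Proposition 2.** *For $\phi\in C_c^\infty$ and every $s$, we have $\left|\int\phi\,e_h(f_s)-P_N\phi\right|\le C_\phi h$.*

### 3.3 Random Signs

Let the signs be i.i.d. and independent of the sample, with $\mathbb P(s_i=-1)=q_N\in(0,\frac12]$. The choice $q_N=\frac12$ selects a local minimum uniformly. Put

$$n=Nq_N,\qquad \Lambda_N=nh^d,\qquad g_N=a\,n^{2m/d}f_s^2 .$$

Thus $n$ is the expected number of negative signs, and $g_N$ is the rescaled estimate. We consider the regime

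$$h\to0,\qquad q_N\to q\in[0,\tfrac12],\qquad \Lambda_N\to\Lambda\in(0,\infty]. \tag{5}$$

The following heuristic explains the exponent in (2). Near $x$, negative signs are a distance $\ell=(np(x))^{-1/d}$ apart. If $\ell\ll h$, the energy density is about $a\ell^{-2m}f_s^2$. Proposition 2 equates this with $p$, which gives $g_N\approx p^{-\gamma}$.

## 4 The Limit of a Typical Local Minimum

### 4.1 The Limit Field in Variational Form

Let $Q_R=[-R,R)^d$ and $Q_\infty=\mathbb R^d$. A *configuration* $\omega=(S_+,S_-,\nu,\tau)$ consists of two closed sets, a Radon measure carried by their union, and a number $\tau\ge0$. With $\tau^0=1$, define

$$\mathcal E_\tau(u,w)=\sum_{j=0}^mb_j\tau^{2(m-j)}\int D^ju\cdot D^jw .$$

Let $E(u,R)$ be $\mathcal E_\tau(u,u)$ with the integrals restricted to $Q_R$, and let $\bar E(u,R)=E(u,R)/|Q_R|$.

A function $G\in H^m_{\rm loc}(\mathbb R^d)$ is *admissible in $Q_T$* if $\pm G\ge0$ on $S_\pm\cap Q_T$. An admissible $F$ is a *solution in $Q_T$* if $F\neq0$ $\nu$-a.e. in $Q_T$ and

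$$\mathcal E_\tau\big(F,\chi(G-F)\big)\ \ge\ \int\chi\Big(\frac GF-1\Big)d\nu \tag{6}$$

for every admissible $G$ and every smooth $\chi\ge0$ compactly supported in the interior of $Q_T$. The integral is defined because $G/F\ge0$ $\nu$-a.e. there. A solution in $\mathbb R^d$ is *tempered* if $\sup_{R\ge1}\bar E(F,R)<\infty$.

Define a random configuration $\omega_{q,\tau}$ by letting $S_-$ be a Poisson process of intensity one and choosing $S_+,\nu$ as follows.

- If $q>0$, then $S_+$ is an independent Poisson process of intensity $(1-q)/q$, and $\nu$ is $q$ times the counting measure of $S_+\cup S_-$.
- If $q=0$, then $S_+=\mathbb R^d$ and $\nu$ is Lebesgue measure.

For $\tau=0$ and $q>0$, (6) is a weak form of $(-\Delta)^mF=\nu/F$ with prescribed signs. For $\tau=q=0$, it describes a non-negative solution of $(-\Delta)^mF=1/F$ off $S_-$ that vanishes on $S_-$.

**Theorem 3.** *For $q\in[0,\frac12]$ and $\tau\ge0$, the configuration $\omega_{q,\tau}$ almost surely has a unique tempered solution $F$. This field is stationary. The variable $W_{q,\tau}=F(0)^2$ is almost surely positive, is not constant, and has finite moments of all orders.*

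Write $W_q=W_{q,0}$ and $c_q=\mathbb EW_q$. They depend only on $d,m,q$, and not on the coefficients $b_j$.

### 4.2 Convergence and Inversion

Let $\mathcal X_p$ be the set of Lebesgue points of $p$ at which $p>0$. It has full measure under $p$.

**Theorem 4.** *Let $p$ be any density and assume (5). For distinct $z_1,\dots,z_k\in\mathcal X_p$,*

$$\big(g_N(z_j)\big)_{j\le k}\ \Longrightarrow\ \big(p(z_j)^{-\gamma}\,W^{(j)}\big)_{j\le k},$$

*with convergence of all joint moments. The $W^{(j)}$ are independent, and $W^{(j)}$ has the law of $W_{q,\tau_j}$ with $\tau_j=(\Lambda p(z_j))^{-1/d}$. In particular, if $\Lambda=\infty$, each has the law of $W_q$.*

The next result describes a single local minimum. For a probability measure $\mu$, let $\mu_N$ be the law of $g_N(X)$ for a test point $X\sim\mu$, with the sample and the signs held fixed.

**Theorem 5.** *Assume (5) with $\Lambda=\infty$.*

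*(a) If $p$ is continuous and positive near a compact set $B$, then*

$$\int_Bg_N\ \longrightarrow\ c_q\int_Bp^{\,1-2m/d}\qquad\text{in mean square.}$$

*(b) Let $p$ be any density and $\mu\ll p\,dx$. Let $\mu_\infty$ be the law of $p(X)^{-\gamma}W_q$, with $X\sim\mu$ independent of $W_q$. For every weakly open set $U$ containing $\mu_\infty$, we have $\mathbb P(\mu_N\notin U)\to0$. If $q>0$, this probability is at most $e^{-cN}$ for some $c>0$ and all large $N$.*

In this regime the parameter $a$ affects the limit of $f_s^2$ only through an overall factor, so tuning it within the regime cannot restore the ranking.

### 4.3 A Closed Form in One Dimension

**Proposition 6.** *Let $d=m=1$. Then $W_0$ has the law of $V^2e^{-Z^2}/(2\pi)$, where $V$ has density $te^{-t}$ on $(0,\infty)$ and $Z$ is an independent standard normal variable. Hence $c_0=\sqrt3/\pi$.*

This is the setting of the first penalty of Good and Gaskins. When $a^{-1/2}\ll n\ll N$, Theorem 5(a) shows that the local minimum estimates the reciprocal of the density:

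$$a\,n^2\int_Bf_s^2\ \longrightarrow\ \frac{\sqrt3}{\pi}\int_B\frac1p .$$

## 5 Consistency

**Theorem 7.** *Let $p$ be any density, and let $h\to0$ and $Nh^d\to\infty$.*

*(a) If $k_Nh^d\to0$, then*

$$\max\big\{\|f_s-\sqrt p\|_{L^2}:\ s\text{ has at most }k_N\text{ negative entries}\big\}\ \to\ 0\quad\text{in probability.}$$

*(b) For the random signs of Section 3.3, $\|f_s^2-p\|_{L^1}\to0$ in probability if and only if $\Lambda_N\to0$. If $\Lambda_N\not\to0$, no data dependent multiple of $f_s^2$ is consistent in $L^1$ either.*

With $k_N=0$, part (a) contains the consistency theorem of Kozdoba et al. Its point here is the uniformity over sign patterns, in a range that part (b) shows to be sharp.

## 6 Anomaly Detection

Let $X$ be a normal test point and $Y$ an independent anomalous one, with laws absolutely continuous with respect to $p\,dx$. Assume $p(X)>p(Y)$ almost surely, so that the true density separates them perfectly. For example, draw them from $p$ conditioned on $\{p>t\}$ and on $\{p\le t\}$. For a fixed score $g$, let

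$$\mathrm{AUC}(g)=\mathbb P\big(g(X)>g(Y)\big)+\tfrac12\mathbb P\big(g(X)=g(Y)\big).$$

**Corollary 8.** *Let $h\to0$ and $Nh^d\to\infty$. Let $W,W'$ be copies of $W_{1/2}$, with $W,W',X,Y$ independent, and set*

$$\theta=\mathbb P\Big(W/W'\ge\big(p(X)/p(Y)\big)^{\gamma}\Big).$$

*Then $\theta<\frac12$. For each $\varepsilon>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$ over the sample, all but at most $e^{-cN}2^N$ local minima satisfy $\mathrm{AUC}(f_s^2)\le\theta+\varepsilon$.*

If $p(X)/p(Y)\ge t$, then $\theta\le\mathbb P(W/W'\ge t^\gamma)$, which tends to zero as $t\to\infty$. Pronounced anomalies are therefore ranked almost perfectly backwards.

## 7 Conclusion

A typical local minimum of SOSREP estimates a negative power of the density, and a vanishing fraction of random negative signs is enough to produce this limit. Controlling the signs, as Kozdoba et al. do through initialisation and natural gradients, therefore protects the direction of the ranking.

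Our results use the exact kernel in fixed dimension, and the inversion concerns points where $p>0$. Independent signs describe the typical local minimum by count, and also the limit of natural gradient flow started from an interpolant of i.i.d. random values. Initialisations with spatially correlated signs, such as random kernel coefficients of both signs, may have other limits and are not covered.

## References

- Adams, R. and Fournier, J. (2003). *Sobolev Spaces*. Academic Press.
- Aldous, D. and Steele, J. M. (2004). The objective method. In *Probability on Discrete Structures*. Springer.
- Armstrong, S., Kuusi, T. and Mourrat, J.-C. (2019). *Quantitative Stochastic Homogenization and Large-Scale Regularity*. Springer.
- de Montricher, G., Tapia, R. and Thompson, J. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* 3.
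- Eggermont, P. and LaRiccia, V. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* 27.
- Friedman, H., Sturmfels, B. and Wiesmann, M. (2025). Squared linear models. arXiv:2505.19351.
- Good, I. J. and Gaskins, R. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* 58.
- Hangelbroek, T., Narcowich, F. and Ward, J. (2012). Polyharmonic and related kernels on manifolds: interpolation and approximation. *Found. Comput. Math.* 12.
- Klonias, V. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* 10.
- Kozdoba, M., Perets, B. and Mannor, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liao, A., Oguri, K. and Carpenter, M. (2026). Non-Gaussian uncertainty estimation via semi-nonparametric density. arXiv:2604.09375.
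- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.
- Narcowich, F., Ward, J. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.
- Penrose, M. and Yukich, J. (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13.
- Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Varchenko, A. (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* 97.

# Supplementary Material

## A Overview of the Supplementary Material

- Propositions 1 and 2: Section B.
- The limit field and the local limit, Theorems 3 and 4: Section C.
- Inversion and anomaly ranking, Theorem 5 and Corollary 8: Section D.
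- The closed form, Proposition 6: Section E.
- The threshold, Theorem 7: Section F.

Unless indicated otherwise, constants depend only on $d,m$ and the $b_j$. We use the Sobolev, Poincaré, Rellich and interpolation theorems on cubes (Adams and Fournier, 2003).

## B Basic Minimizer Properties

**Proof of Proposition 1.** The cone $\mathcal C_s$ is open, convex and non-empty. Extended by $+\infty$ outside it, $L$ is lower semicontinuous and 2-strongly convex. Hence it has a unique minimiser, which is its only critical point in the cone. Differentiating gives (4), and $u=f_s$ gives $\|f_s\|_h=1$.

By (3), on a sublevel set of $L$ the norm is bounded and each $|f(x_i)|$ is bounded away from zero. The flow decreases $L$, so it exists for all time and stays in $\mathcal C_s$. Strong convexity gives $\|f(t)-f_s\|_h\le e^{-2t}\|f(0)-f_s\|_h$. ∎

**Proof of Proposition 2.** By (4), $P_N\phi=\langle f_s,\phi f_s\rangle_h$. By the Leibniz rule, this differs from $\int\phi\,e_h(f_s)$ by at most

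$$C_\phi\sum_{i<j\le m}h^{2j}\|D^jf_s\|_2\,\|D^if_s\|_2 .$$

Plancherel's theorem and $t^i\le1+t^m$ give $h^i\|D^if_s\|_2\le\|f_s\|_h=1$ for $i\le m$. Each summand is therefore at most $h$. ∎

## C The Local Limit Theorem

### C.1 Overview of the Proof

We magnify $f_s$ around a point until the negative samples have unit intensity. The sign changes create many zeros, so the size of the function is controlled by its derivatives. This lets us pass from the global identity $\|f_s\|_h=1$ to local energy bounds (Lemma 11), and hence to compactness.

The difference of two solutions $F,G$ need not have zeros. It is instead controlled by a positive potential $\nu/(FG)$. The inequality $2m>d$ makes this potential strong enough to force uniqueness (Lemma 12). A Poisson coupling then identifies the limit.

### C.2 Deterministic Estimates

Put $\delta=2^{-d-3}$. Fix a smooth $\chi_1$ with $0\le\chi_1\le1$, equal to one on $Q_{1/2}$ and supported in the interior of $Q_1$. Let $\chi_R=\chi_1(\cdot/R)$.

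**Lemma 9.** *For $u\in H^m(Q_R)$ and $\tau\ge0$,*

$$E(u,R/2)\le\mathcal E_\tau(u,\chi_Ru)+\delta E(u,R)+CR^{-2m}\int_{Q_R}u^2 .$$

*Proof.* All norms are in $L^2(Q_R)$. For $j\ge1$, the Leibniz rule gives

$$\int\chi_R|D^ju|^2-\int D^ju\cdot D^j(\chi_Ru)\le C\|D^ju\|\sum_{i<j}R^{i-j}\|D^iu\|.$$

By the interpolation inequality $R^{i-j}\|D^iu\|\le\varepsilon\|D^ju\|+C_\varepsilon R^{-j}\|u\|$, the right side is at most $\delta\|D^ju\|^2+CR^{-2j}\|u\|^2$. For $j=0$ the left side vanishes. Multiply by $b_j\tau^{2(m-j)}$ and sum. Young's inequality gives

$$C\sum_{j\ge1}b_j\tau^{2(m-j)}R^{-2j}\le\delta\tau^{2m}+C'R^{-2m},$$

and $\delta\tau^{2m}\|u\|^2$ is the $j=0$ term of $\delta E(u,R)$. ∎

**Lemma 10.** *There is an integer $J=J(d,m)$ with the following property. Divide a cube $Q$ of side $\rho$ into $J^d$ equal cubes, and choose a point $z_j$ in the closure of each. Then, for $u\in H^m(Q)$,*

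$$\sup_Qu^2\le C\Big(\rho^{2m-d}\int_Q|D^mu|^2+\max_ju(z_j)^2\Big).$$

*Proof.* By scaling, take $\rho=1$. The Poincaré and Sobolev inequalities give a polynomial $P$ of degree less than $m$ with $\sup_Q|u-P|\le C\|D^mu\|_{L^2(Q)}$. On this finite dimensional space, $\sup_Q|\nabla P|\le C'\sup_Q|P|$. Thus

$$\sup_Q|P|\le\max_j|P(z_j)|+C'\sqrt d\,J^{-1}\sup_Q|P|.$$

Take $J\ge2C'\sqrt d$ and combine the two bounds. ∎

Let $K$ be a large integer, fixed below. Divide $Q_R$ into $K^d$ equal half-open *blocks*, and each block into $J^d$ equal half-open *cells*. A configuration is *regular at scale $R$* if every cell $Q$ meets both $S_+$ and $S_-$ and satisfies $\frac12|Q|\le\nu(Q)\le2|Q|$. From now on, *scales* are numbers in $\{1,2,4,\dots\}$.

Suppose that the configuration is regular at scale $R$. An admissible $F$ has a zero in each cell, by the intermediate value theorem. Apply Lemma 10 to each block, with $\rho=2R/K$. Since $2m-d\ge1$,

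$$\sup_{Q_R}F^2\le CK^{-1}R^{2m}\,\bar E(F,R). \tag{7}$$

For an arbitrary $u\in H^m(Q_R)$, choose instead $z_j$ to minimise $u^2$ on the closed cell. The lower bound on $\nu$ gives, on each block $Q'$,

$$\rho^d\sup_{Q'}u^2\le C\Big(\rho^{2m}\int_{Q'}|D^mu|^2+\int_{Q'}u^2d\nu\Big). \tag{8}$$

Summing over blocks,

$$\int_{Q_R}u^2\le C\Big(K^{-1}R^{2m}E(u,R)+\int_{Q_R}u^2d\nu\Big). \tag{9}$$

The constants in (7)–(9) do not depend on $K$. We fix $K$ so large that the two quantities written $C/K$ in the next two proofs are at most $\delta$. Later constants may depend on this $K$.

**Lemma 11.** *Let $R\le T$ be scales, let $F$ be a solution in $Q_T$, and suppose that the configuration is regular at all scales in $[R,T]$. Then*

$$\bar E(F,R)\le2^{d+2}+(R/T)^2\,\bar E(F,T).$$

*Proof.* At such a scale $r$, taking $G=0$ in (6) gives $\mathcal E_\tau(F,\chi_rF)\le\nu(Q_r)\le2|Q_r|$. Lemma 9 and (7) yield

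$$E(F,r/2)\le2|Q_r|+(\delta+C/K)E(F,r).$$

Since $2\delta=2^{-d-2}$, we get $\bar E(F,r/2)\le2^{d+1}+\frac14\bar E(F,r)$. Iterate from $T$ down to $R$. ∎

**Lemma 12 (Comparison).** *Let $F,G$ be solutions in $Q_T$ for the same configuration, where $R$ and $T\ge2R$ are scales. Suppose that at every scale $r\in[R,T]$ the configuration is regular and $\bar E(F,r),\bar E(G,r)\le2^{d+3}$. Then*

$$\sup_{Q_R}|F-G|^2\le CR^{2m}(R/T)^2 .$$

*Proof.* Put $w=F-G$. Add (6) for $F$ tested with $G$ to (6) for $G$ tested with $F$. Since $G/F+F/G-2=w^2/(FG)$,

$$\mathcal E_\tau(w,\chi_rw)+\int\chi_r\frac{w^2}{FG}\,d\nu\le0.$$

Here $FG>0$ $\nu$-a.e. in $Q_T$. Define

$$H(r)=E(w,r)+\int_{Q_r}\frac{w^2}{FG}\,d\nu .$$

By Lemma 9,

$$H(r/2)\le\delta E(w,r)+Cr^{-2m}\int_{Q_r}w^2. \tag{10}$$

At $r=T$, the energy bounds and (7) give $H(T/2)\le CT^d$.

At every scale $r\in[R,T]$, (7) also gives $FG\le CK^{-1}r^{2m}$ on $Q_r$. Therefore

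$$\int_{Q_r}w^2d\nu\le CK^{-1}r^{2m}H(r). \tag{11}$$

Inserting (9) and (11) in (10),

$$H(r/2)\le(\delta+C/K)H(r)\le2^{-d-2}H(r).$$

Iterating from $T/2$ gives $H(R)\le CR^d(R/T)^2$. Finally, (8) and (11) give $\sup_{Q_R}w^2\le CR^{2m-d}H(R)$. ∎

It follows that *a configuration which is regular at all large scales has at most one tempered solution*. Indeed, Lemma 11 with $T\to\infty$ bounds $\bar E$ by $2^{d+2}$ at all large scales. Lemma 12 with $T\to\infty$ then shows that two tempered solutions agree on every large $Q_R$.

### C.3 The Rescaled Estimator

Assume (5), so that $n\to\infty$, and fix $x\in\mathcal X_p$. Set

$$\ell=(np(x))^{-1/d},\qquad y_i=\frac{x_i-x}{\ell},\qquad F_N(y)=\big(an\ell^{d-2m}\big)^{1/2}f_s(x+\ell y).$$

Let $\omega_N$ be the configuration

$$S^N_\pm=\{y_i:s_i=\pm1\},\qquad \nu_N=q_N\sum_i\delta_{y_i},\qquad \tau_N=\ell/h=(\Lambda_Np(x))^{-1/d}.$$

A change of variables in (4) gives

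$$\mathcal E_{\tau_N}(F_N,u)=\int\frac u{F_N}\,d\nu_N\qquad(u\in H^m). \tag{12}$$

Thus $F_N$ is a solution for $\omega_N$. The same change of variables gives

$$g_N(x)=p(x)^{-\gamma}F_N(0)^2,\qquad \bar E(F_N,R)=\frac1{p(x)\,|Q_{\ell R}|}\int_{x+Q_{\ell R}}e_h(f_s). \tag{13}$$

Let $\eta(x)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that, for all $t\le\eta(x)$, the mean of $|p/p(x)-1|$ over $x+Q_t$ is at most $\frac14(JK)^{-d}$. It exists because $x$ is a Lebesgue point. For large $N$, let $T_N$ be the largest scale with $\ell T_N\le\eta(x)$. Then $T_N\to\infty$. Let $A_N(R)$ be the event that $\omega_N$ is regular at all scales in $[R,T_N]$.

**Lemma 13.** *For large $N$ and every scale $R\le T_N$, we have $\mathbb P(A_N(R)^c)\le Ce^{-cR^d}$. On $A_N(R)$,*

$$\bar E(F_N,r)\le C_x,\qquad\sup_{Q_r}F_N^2\le C_xr^{2m}\qquad\text{at all scales }r\in[R,T_N]. \tag{14}$$

*Moreover, $\mathbb E F_N(0)^{2k}\le C_{x,k}$ for every $k$. These bounds, and the required size of $N$, are uniform on sets where $p$, $1/p$ and $1/\eta$ are bounded.*

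*Proof.* Consider a cell $Q$ at a scale $r\le T_N$. The number of negative points in it is binomial with mean

$$\lambda=\int_Q\frac{p(x+\ell y)}{p(x)}\,dy\in\big[\tfrac34|Q|,\tfrac54|Q|\big].$$

The number of positive points is binomial with mean at least $\lambda$. The total number, $\nu_N(Q)/q_N$, is binomial with mean $\lambda/q_N\ge\lambda$. By Chernoff's bound, except with probability $Ce^{-c\lambda}$, both signs occur and the total lies between $\frac23$ and $\frac43$ of its mean. Summing over the $(JK)^d$ cells and over scales proves the first claim.

By (13) and $\|f_s\|_h=1$, we have $\bar E(F_N,T_N)\le1/(p(x)\eta(x)^d)$. Lemma 11 and (7) give (14).

Consequently, $\mathbb P(F_N(0)^2>C_xR^{2m})\le Ce^{-cR^d}$ for scales $R\le T_N$. This bounds the moments on $A_N(T_N)$. The complement of that event has probability at most $Ce^{-c_xn}$, and (3) always gives $F_N(0)^2\le Cp(x)^\gamma n^{2m/d}$. The moment bound follows. ∎

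The same Chernoff bound for Poisson variables, together with the Borel–Cantelli lemma, shows that $\omega_{q,\tau}$ is almost surely regular at all large scales. This proves the uniqueness in Theorem 3.

### C.4 Passing to the Limit

Let $\tau=\lim\tau_N$.

**Lemma 14.** *Let $\omega$ be a realisation of $\omega_{q,\tau}$ whose Poisson points are distinct and locally finite. Suppose that along a sequence of realisations of $\omega_N$:*

1. *for each $R$, eventually $S_-^N\cap Q_R=S_-\cap Q_R$ and $S_+^N\cap Q_R\subset S_+$;*
2. *$\nu_N\to\nu$ vaguely, and each point of $S_+$ is a limit of points of $S_+^N$;*
3. *$F_N\to F$ weakly in every $H^m(Q_R)$.*

*Then $F$ is a solution for $\omega$ in $\mathbb R^d$.*

*Proof.* By compact embedding, $F_N\to F$ locally uniformly and in $H^{m-1}_{\rm loc}$. Conditions 1 and 2 show that $F$ is admissible.

Fix an admissible $G$, a cutoff $\chi\ge0$ and $\varepsilon>0$. For large $N$ we have $s_iG(y_i)\ge0$ at the samples in the support of $\chi$, and $|F_N|\le|F|+\varepsilon$ on that support. Hence (12) gives

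$$\mathcal E_{\tau_N}\big(F_N,\chi(G-F_N)\big)\ge\int\chi\Big(\frac{|G|}{|F|+\varepsilon}-1\Big)d\nu_N .$$

Expand the left side by the Leibniz rule. Every term converges except possibly $-\int\chi|D^mF_N|^2$, which is weakly upper semicontinuous. The right side converges by condition 2. Therefore

$$\mathcal E_\tau\big(F,\chi(G-F)\big)\ge\int\chi\Big(\frac{|G|}{|F|+\varepsilon}-1\Big)d\nu .$$

There is a smooth admissible $G$ that is nonzero $\nu$-a.e. For $q>0$, interpolate the signs. For $q=0$, take a non-negative function with zero set $S_-$. Letting $\varepsilon\downarrow0$ with this $G$ shows that $F\ne0$ $\nu$-a.e., since the left side is finite. Monotone convergence then gives (6) for every admissible $G$. ∎

**Proof of Theorems 3 and 4.** *Coupling.* We use two standard facts. If each of $N$ i.i.d. points falls in a set with probability $t$, their restriction to that set is within total variation distance $Nt^2$ of a Poisson process with the same intensity. Also, the total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities.

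The negative points of $\omega_N$ have intensity $p(x+\ell y)/p(x)$, which tends to one in $L^1_{\rm loc}$. The positive points have $(1-q_N)/q_N$ times this intensity. If $q>0$, the signed points in each $Q_R$ therefore converge in total variation to those of $\omega_{q,\tau}$. If $q=0$, this holds for the negative points. In that case, for each cube $Q$, the variable $\nu_N(Q)$ has mean tending to $|Q|$ and variance at most $q_N\mathbb E\nu_N(Q)\to0$.

Given any subsequence, choose a further one whose $j$-th term has total variation distance at most $2^{-j}$ on $Q_j$. Couple all its terms with a single copy $\omega$ of $\omega_{q,\tau}$. If $q=0$, thin the subsequence again so that almost surely $\nu_N(Q)\to|Q|$ for all rational cubes. By the Borel–Cantelli lemma, conditions 1 and 2 of Lemma 14 hold almost surely. For $q=0$, the second half of condition 2 holds because the negative points contribute only $O(q_N)$ to $\nu_N(Q)$.

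*Existence and convergence.* By Lemma 13 and Fatou's lemma, $A_N(R)$ occurs infinitely often with probability at least $1-Ce^{-cR^d}$. So almost surely this happens for some $R$.

Along any infinite set of indices on which $A_N(R)$ holds, (14) bounds $F_N$ in every $H^m(Q_r)$. Each weak limit point is a solution by Lemma 14, and is tempered by (14) and lower semicontinuity. Thus a tempered solution $F$ exists. By uniqueness, for each $R$,

$$|F_N(0)-F(0)|\,\mathbf 1_{A_N(R)}\to0\quad\text{almost surely.}$$

Letting $R\to\infty$ shows that $F_N(0)\to F(0)$ in probability.

The field $F$ is measurable, being a limit of the $F_N$ along a measurable subsequence. Two copies of the construction that are conditionally independent given $\omega$ produce the same $F$, by uniqueness. Hence $F$ is almost surely a measurable function of $\omega$, and its law does not depend on the subsequence.

Every pair $(q,\tau)$ arises in this way. Take $p$ uniform on a unit cube and $q_N=\max(q,N^{-1/2})$, with $h=\ell/\tau$ if $\tau>0$ and $h=\sqrt\ell$ otherwise.

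For distinct base points $z_1,\dots,z_k$, the windows are eventually disjoint. The Poisson approximation then holds jointly, with independent limit configurations, and the argument applies to all the points on one probability space. Together with (13), this gives the convergence in law in Theorem 4. Lemma 13 gives finiteness and convergence of all moments.

*Properties of the limit.* The notion of a tempered solution is translation invariant, so uniqueness makes $F$ stationary.

Next, $F\neq0$ Lebesgue-a.e. For $q=0$ this is part of the definition. For $q>0$, take $G=F\pm\phi$ in (6), with $\phi\in C_c^\infty$ supported off $S=S_+\cup S_-$ and $\chi=1$ on its support. This gives

$$\sum_jb_j\tau^{2(m-j)}(-\Delta)^jF=0\quad\text{off }S.$$

The equation is elliptic with constant coefficients, so $F$ is real analytic off $S$. Each component of $\mathbb R^d\setminus S$ has a point of $S$ in its closure, where $F\ne0$. So $F$ vanishes identically on no component, and its zero set is null. In both cases, stationarity and Fubini's theorem give $F(0)\ne0$ almost surely.

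Finally, if $F(0)^2$ were constant, stationarity and continuity would make $F^2$ a positive constant on $\mathbb R^d$. This is impossible, because every admissible function has a zero. ∎

## D Inversion and Anomaly Ranking

**Proof of Theorem 5.** (a) On $B$, the functions $p$, $1/p$ and $1/\eta$ are bounded, the last by uniform continuity. By Lemma 13, $\mathbb Eg_N(x)^2$ is bounded uniformly on $B$ for large $N$. By Theorem 4, for $x\ne x'$,

$$\mathbb Eg_N(x)\to c_qp(x)^{-\gamma},\qquad\operatorname{Cov}\big(g_N(x),g_N(x')\big)\to0.$$

By dominated convergence, the mean of $\int_Bg_N$ has the stated limit and its variance tends to zero.

(b) The functions $\psi(\sqrt{\,\cdot\,})$, with $\psi$ Lipschitz and $|\psi|\le1$, generate the weak topology for laws on $[0,\infty)$. It therefore suffices to treat

$$Z_N=\int\psi\big(\sqrt{g_N}\big)\,d\mu$$

for one such $\psi$. As in (a), Theorem 4 and bounded convergence show that $\mathbb EZ_N$ has the required limit and that $\operatorname{Var}Z_N\to0$. It remains to prove exponential concentration when $q>0$, so that $n\asymp N$.

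*Localisation.* Fix $\varepsilon>0$. Choose a Borel set $B\subset\mathcal X_p$ with $\mu(B^c)\le\varepsilon$, on which $p$, $1/p$, $1/\eta$ and $d\mu/dx$ are bounded. Choose a scale $R$ for which the probability bound in Lemma 13 is at most $\varepsilon$. Let $T\ge2R$ be a scale, fixed below. For large $N$, we have $T^2\le T_N$ throughout $B$. We now display the base point $x$ in the notation.

Let $\widetilde F_{N,x}$ minimise

$$\tfrac12\mathcal E_{\tau_N}(u,u)-\int_{Q_{T^2}}\log|u|\,d\nu_{N,x}$$

over $u\in H^m$ with the prescribed signs at the points in $Q_{T^2}$. Since $\tau_N>0$, the proof of Proposition 1 applies. The minimiser is a solution in $Q_{T^2}$ with total energy $\nu_{N,x}(Q_{T^2})$, and it depends only on the signed samples in $x+\ell Q_{T^2}$.

Let $B_1$ be the set of $x\in B$ for which $\omega_{N,x}$ is irregular at some scale in $[R,T^2]$. Then $\mathbb E\mu(B_1)\le\varepsilon$.

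Let $B_2$ be the set of $x\in B$ with $\bar E(F_{N,x},T^2)>T^2$. On $B$, the length $\ell$ is comparable to $n^{-1/d}$. By (13), $\bar E(F_{N,x},T^2)$ is thus at most $C_B$ times the mean of $e_h(f_s)$ over a cube centred at $x$ whose size does not depend on $x$. Integrating and using $\int e_h(f_s)=1$, we get $\mu(B_2)\le C_{B,\mu}T^{-2}$ for every sample and every sign pattern.

Let $x\in B\setminus(B_1\cup B_2)$. Both $F_{N,x}$ and $\widetilde F_{N,x}$ have $\bar E\le T^2$ at scale $T^2$. By Lemma 11, both have $\bar E\le2^{d+2}+1$ at all scales in $[R,T]$. Lemma 12 gives

$$|F_{N,x}(0)-\widetilde F_{N,x}(0)|\le CR^{m+1}/T.$$

Put $\widetilde Z_N=\int_B\psi\big(p(x)^{-\gamma/2}|\widetilde F_{N,x}(0)|\big)\,d\mu(x)$. Choosing $T$ large, independently of $N$, we obtain

$$|Z_N-\widetilde Z_N|\le2\varepsilon+2\mu(B_1). \tag{15}$$

*Concentration.* Changing one pair $(x_i,s_i)$ affects the window $x+\ell Q_{T^2}$ only for a set of $x\in B$ of $\mu$-measure $O(1/N)$. It therefore changes $\widetilde Z_N$ and $\mu(B_1)$ by $O(1/N)$.

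McDiarmid's (1989) inequality states that a function of $N$ independent variables, with coordinate differences at most $t$, deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/(Nt^2))$. Thus, outside an event of probability $4e^{-c'N}$ for some $c'>0$,

$$|\widetilde Z_N-\mathbb E\widetilde Z_N|\le\varepsilon\qquad\text{and}\qquad\mu(B_1)\le2\varepsilon.$$

Then (15) and its expectation give $|Z_N-\mathbb EZ_N|\le11\varepsilon$. ∎

**Proof of Corollary 8.** The variable $\xi=\log W-\log W'$ is symmetric. For each $t>0$, some interval of length $t/2$ has positive probability under $\log W$, so $\mathbb P(|\xi|<t)>0$. Hence

$$\mathbb P(\xi\ge t)=\tfrac12\mathbb P(|\xi|\ge t)<\tfrac12.$$

Taking $t=\gamma\log(p(X)/p(Y))$ and averaging gives $\theta<\frac12$.

Take $q_N=\frac12$. If $\lambda,\lambda'$ are the laws of $g_N(X),g_N(Y)$ given the sample and the signs, then

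$$\mathrm{AUC}(f_s^2)\le(\lambda\otimes\lambda')\{(u,v):u\ge v\}.$$

The set on the right is closed, so the right side is weakly upper semicontinuous in $(\lambda,\lambda')$. At the limit laws of Theorem 5(b) it equals $\theta$. That theorem therefore gives $\mathbb P(\mathrm{AUC}(f_s^2)>\theta+\varepsilon)\le e^{-2cN}$ for some $c>0$ and large $N$. This probability is the expected fraction of exceptional local minima, and Markov's inequality completes the proof. ∎

## E The One Dimensional Solution

**Proof of Proposition 6.** Let $\varphi,\Phi$ be the standard normal density and distribution function. Let $I=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric profile. It is concave, vanishes at $0$ and $1$, and satisfies the classical identities $I'=-\Phi^{-1}$ and $I''=-1/I$.

On each gap $[t,t+v]$ between consecutive points of $S_-$, define

$$F(y)=v\,I\big((y-t)/v\big).$$

Then $-F''=1/F$ inside the gap, and the integral of $(F')^2$ over the gap is $v\,\mathbb EZ^2=v$. The gaps meeting $[-R,R]$ have total length $O(R)$ almost surely. Thus $F$ is admissible and has bounded mean energy.

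For admissible $G$, the function $u=\chi(G-F)$ lies in $H^1$ and vanishes on $S_-$. At a small distance $r$ from an endpoint of a gap,

$$|u|=O(\sqrt r),\qquad|F'|=O\big(\sqrt{\log(1/r)}\big),\qquad1/F=O(1/r).$$

We may therefore integrate by parts on each gap without boundary terms, which gives $\int F'u'=\int u/F$. This is (6) with equality, so $F$ is the field of Theorem 3.

The gap containing the origin has length $V$ with density $te^{-t}$, and the relative position of the origin in it is an independent uniform variable. Hence $F(0)=V\varphi(Z)$, and

$$c_0=\frac{\mathbb EV^2\;\mathbb Ee^{-Z^2}}{2\pi}=\frac6{2\pi\sqrt3}=\frac{\sqrt3}\pi.\qquad∎$$

## F The Consistency Threshold

**Proof of Theorem 7.** (a) Write $Pu=\int up$ and $v=\sqrt p$. For a bounded measurable $\beta$,

$$\mathbb E\sup_{\|u\|_h\le1}\big|(P_N-P)(\beta|u|)\big|\le C\|\beta\|_\infty(Nh^d)^{-1/2}\to0. \tag{16}$$

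To see this, first symmetrise with Rademacher signs $\sigma_i$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) says that applying 1-Lipschitz maps that vanish at zero to the coordinates at most doubles $\mathbb E\sup_t|\sum_i\sigma_it_i|$. The left side of (16) is thus at most $4\|\beta\|_\infty\mathbb E\|N^{-1}\sum_i\sigma_ik_{x_i}\|_h$, where $k$ is the reproducing kernel. By (3), $\|k_x\|_h^2\le Ch^{-d}$, and (16) follows.

Let $s$ have at most $k_N$ negative entries. All error terms below are uniform in such $s$. Let $1-\zeta$ be the indicator of the $2h$-neighbourhood of the negative samples, convolved with a fixed mollifier rescaled to radius $h$. Then:

- $0\le\zeta\le1$, and $\zeta$ vanishes at the negative samples;
- $|D^j\zeta|\le Ch^{-j}$ for $j\le m$;
- $\zeta=1$ outside a set of volume at most $Ck_Nh^d=o(1)$.

Hence $\|1-\zeta\|_h=o(1)$, and $P(1-\zeta)=o(1)$ because $p$ is integrable. By (16) with $\beta=1$, $P_N(1-\zeta)=o_{\mathbb P}(1)$.

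Fix $0\le\phi\in C_c^\infty$ and $\varepsilon>0$, and put $\beta=1/\max(v,\varepsilon)$. We have $\|(1-\zeta)\phi\|_h=o(1)$, and the derivative terms of $\langle f_s,\phi\rangle_h$ are $O(h)$. By (4) and the vanishing of $\zeta$ at the negative samples,

$$\int f_s\phi=\langle f_s,\zeta\phi\rangle_h+o(1)=P_N\big(\zeta\phi/|f_s|\big)+o(1).$$

The arithmetic-geometric mean inequality and $\sqrt\zeta\ge\zeta$ give

$$\zeta\phi/|f_s|\ge2\zeta\sqrt{\phi\beta}-\beta|f_s|.$$

Moreover, $P(\beta|f_s|)\le\int v|f_s|\le1$. Using (16) and the law of large numbers,

$$\int f_sv\ \ge\ 2P\sqrt{\phi\beta}-1-\|\phi-v\|_2-o_{\mathbb P}(1).$$

Since $p\sqrt\beta\le v^{3/2}$, Hölder's inequality gives

$$\big|P\sqrt{\phi\beta}-P\sqrt{v\beta}\big|\le\int v^{3/2}|\phi-v|^{1/2}\le\|\phi-v\|_2^{1/2}.$$

Also $P\sqrt{v\beta}\to1$ as $\varepsilon\downarrow0$. Taking $\varepsilon$ small and $\phi$ close to $v$ shows that $\min_s\int f_sv\ge1-o_{\mathbb P}(1)$. The claim follows from $\|f_s-v\|_2^2\le2-2\int f_sv$.

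(b) If $\Lambda_N\to0$, then by Markov's inequality there are at most $\Lambda_N^{1/2}h^{-d}$ negative signs with probability tending to one. Apply (a) and $\|f_s^2-p\|_1\le2\|f_s-v\|_2$.

If $\Lambda_N\not\to0$, pass to a subsequence satisfying (5). Suppose that $\|t_Nf_s^2-p\|_1\to0$ in probability for some random factors $t_N$. Then

$$\int\mathbb E\min\big(|t_Nf_s^2-p|,\,p\big)\,dx\to0.$$

Along a further subsequence, $t_Nf_s^2(x)\to p(x)$ in probability for almost every $x\in\mathcal X_p$. For two distinct such points, $g_N(x)/g_N(x')$ converges to a constant. By Theorems 3 and 4, it also converges in law to a ratio of independent, positive, non-constant variables. Such a ratio is not constant, which is a contradiction. ∎
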